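# FROM WEIGHT DECAY TO LENGTH GENERALIZATION: AN OPERATOR DIAMETER SETS THE TRAINING HORIZON OF NON-EXPANSIVE LINEAR RNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide recurrent network can fit all short sequences in many ways. We determine, up to universal constants, the training horizon at which minimizing the weight norm selects a network that is correct at every length. The model is a linear RNN of unrestricted width with non-expansive, input-dependent transitions. It fits the labels of all words of length at most $L$ with minimum encoder and decoder norm. To each orthogonal recurrence, such as a permutation automaton, we attach an *operator diameter* $\Delta$. If $L\ge96\Delta+5$, every minimizer is exactly correct at all lengths, for every task that the recurrence computes. If $L<\Delta$, every minimizer fails on one such task. The operator diameter equals the Cayley diameter for group word problems. It is at most $n^3$ for $n$-state permutation automata, and $\Theta(\log n)$ for random ones over a fixed alphabet of at least two letters. We then show that the same threshold governs gradient flow on wide orthogonal networks with weight decay $\lambda$ and a small log-determinant penalty on the hidden states. This flow reaches a near-optimal objective value in polynomial time. From a large random initialization it memorizes in constant time, while generalization takes time between $\Omega(\lambda^{-1})$ and $O(\lambda^{-7})$.

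## 1 INTRODUCTION

A recurrent model applies one learned transition rule at every position, so it can be run on inputs longer than those used in training. Linear recurrent architectures with input-dependent transitions of norm at most one can represent group computations exactly (Grazzi et al., 2025; Siems et al., 2025). Training need not find these solutions. Recurrent models often degrade beyond their training length (Buitrago & Gu, 2025), and in wide linear RNNs the global minimizers can behave very differently there (Kamber & Parhi, 2026).

Prior work obtains guarantees in several ways. The smallest consistent automaton is correct once the horizon reaches $2n-2$, where $n$ is the number of states (Chen et al., 2025). Spectral algorithms exploit low rank to learn linear RNNs with input-dependent transitions (Rabusseau et al., 2019). These methods control the dimension of the model, which overparameterized training does not do. Cohen-Karlik et al. (2023) prove a width-independent guarantee for gradient flow. It concerns a single transition matrix, assumes a balanced teacher and initialization, and is conditional on reaching zero loss.

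Our starting point is Anonymous (2027), who study an overparameterized linear RNN on modular addition. They force length generalization by starting training from extra hidden states that span the whole hidden space. Their method needs a frozen encoder and decoder, labels that reveal the full task state, and a number of extra states that grows with the width. Their formula for the grokking delay is local and rests on an assumption about the trajectory.

This leaves open what happens when the whole network is learned from output labels. How long must the training sequences be, and does gradient-based training find the correct rule? We answer both questions for non-expansive networks with weight decay on the encoder and decoder. Under this bias, the horizon is governed by how quickly the *task's* recurrence can spread a state over the task's own state space. The width of the network plays no role.

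**Our contributions.** We give a two-sided theory of the training horizon, assuming throughout that all words up to that horizon are labeled.

1. **The horizon is an operator diameter.** For every orthogonal recurrence $U$, the least horizon at which all of its tasks are learned exactly lies between $\Delta(U)$ and $96\Delta(U)+5$, up to rounding (Theorem 3.1). The generated group may be infinite, and the labels may reveal a single bit. The guarantee is stable under approximate fitting (Theorem 3.2). No task outside this class is learned in the same sense (Proposition 3.2).
2. **Gradient flow has the same threshold, and it groks.** For orthogonal networks whose width is at least the number of training states, a small coverage penalty makes gradient flow globally near-optimal in polynomial time (Theorem 4.1). This transfers the threshold to the flow (Corollary 4.1). For a large random initialization, it gives bounds on the grokking delay with no assumption on the trajectory (Theorem 4.2).

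For a one-letter alphabet, our learning problem is total-variation minimization from Fourier coefficients. Theorem 3.1 then recovers the one-dimensional super-resolution theorem of Candès & Fernandez-Granda (2014), with a worse constant. For larger alphabets it is a noncommutative super-resolution theorem, in which $\Delta$ replaces the inverse separation between frequencies.

## 2 SETUP OF FRAMEWORK

Section 2.1 describes the tasks, and Section 2.2 describes the model and the learning rule. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$.

### 2.1 Reversible State Tracking

Let $\mathcal A$ be an alphabet of $m$ letters. For matrices $\{R_a\}_{a\in\mathcal A}$ and a word $w=a_1\cdots a_t$, write $R_w=R_{a_t}\cdots R_{a_1}$. The empty word has $R_\emptyset=I$, and we set $\mathcal A_0=\mathcal A\cup\{\emptyset\}$.

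A *task* is a function $f:\mathcal A^*\to\mathbb R^{q\times p}$, with $p$ initial states and $q$ outputs. It is *reversible, with recurrence $U$*, if

$$f(w)=O_\star U_wE_\star,\qquad U_a\in \mathrm O(n),\quad E_\star\in\mathbb R^{n\times p},\quad O_\star\in\mathbb R^{q\times n}.\tag{1}$$

Examples include modular addition, the word problem of any finite group, and any permutation automaton with any labeling of its states. Products of arbitrary rotations are also included.

### 2.2 Overparameterized Non-Expansive Linear RNN

A *network* $\theta=(E,R,O)$ of width $h$ has an encoder $E\in\mathbb R^{h\times p}$, transitions $R_a\in\mathbb R^{h\times h}$ with $\|R_a\|\le1$, and a decoder $O\in\mathbb R^{q\times h}$. It computes $f_\theta(w)=OR_wE$. All three parts are learned.

**Training objective.** For a horizon $L\ge1$, the training loss and the weight-decay cost are

$$\mathcal L(\theta)=\frac12\sum_{|w|\le L}\|f_\theta(w)-f(w)\|_F^2,\qquad c(\theta)=\frac{\|E\|_F^2+\|O\|_F^2}{2}.\tag{2}$$

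There are $N=p\sum_{t=0}^Lm^t$ training states. We collect them in $Z=[R_wE]_{|w|\le L}\in\mathbb R^{h\times N}$, and the labels in $Y=[f(w)]_{|w|\le L}$.

**Memorizing solutions.** The *tree network* has one basis vector for each pair $(w,i)$ with $|w|\le L$ and $i\le p$. Its encoder selects the vectors $(\emptyset,i)$, and $R_a$ is any permutation sending $(w,i)$ to $(wa,i)$ whenever $|w|<L$. Then $Z=I_N$, so $O=Y$ fits arbitrary labels. Non-expansiveness alone therefore does not give length generalization.

**Minimum-norm training.** Let $c_L(f)$ be the minimum of $c(\theta)$ over zero-loss networks of all widths. The minimum is attained, because compressing a network to the range of $Z$ preserves its training outputs and leaves width at most $N$. We say that $f$ is *learned at horizon $L$* if every minimizer satisfies $f_\theta(w)=f(w)$ for all $w\in\mathcal A^*$.

## 3 FROM MINIMUM NORM TO LENGTH GENERALIZATION

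The diameter of a graph is the largest total increase of a function that increases by at most one along each edge. Our invariant replaces functions on states by quadratic forms.

**Definition 3.1** (Operator diameter)**.** *A symmetric matrix $\Gamma$ is* admissible *if $U_a^\top\Gamma U_a\preceq\Gamma+I$ for all $a\in\mathcal A$. The* operator diameter *of $U$ is*

$$\Delta(U)=\sup\left\{\lambda_{\max}(U_w^\top\Gamma U_w-\Gamma):\ \Gamma\text{ admissible},\ w\in\mathcal A^*\right\}.$$

This is a one-sided version of the diameter of a quantum metric space (Connes, 1989; Rieffel, 1999). It is always finite, and Section 5 estimates it for concrete tasks.

**Theorem 3.1** (The training horizon)**.** *Let $U$ be any tuple of $n\times n$ orthogonal matrices, and let $\Delta=\Delta(U)$.*

*(a) If $L\ge96\Delta+5$, every task with recurrence $U$ is learned at horizon $L$. The minimum cost is attained by a network with transitions $U$.*

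*(b) If $1\le L<\Delta$, there are a scalar task $f$ with recurrence $U$ and a word $w$ such that $|f|\le1$, $f(w)=1$ and $c_L(f)<1$. Every minimizer has $f_\theta(w)\le c_L(f)$, and so is wrong on $w$. If $L\le\Delta/10$, the task can be chosen with $c_L(f)\le0.95$.*

The proof is in Appendices A.4 and A.5. By its last sentence, part (a) also holds at each fixed width $h\ge n$. It holds as well within any family of non-expansive transitions that contains $U$. In part (b), a wrong interpolator is cheaper than every correct network, so no bound on the cost can exclude it and keep a correct one.

**Exact coverage of the task space.** The main step in part (a) is a transport statement. Let $\mathbb G$ be the closure of $\{U_w\}$, which is a compact group. Averaging over its Haar measure defines

$$\mathcal T(X)=\int_{\mathbb G}g^\top Xg\,dg,$$

the orthogonal projection onto the matrices that commute with $U$. A *transport step* splits a positive semidefinite matrix into parts and applies at most one letter to each part:

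$$\sigma=\sum_{a\in\mathcal A_0}\rho_a\quad\longmapsto\quad\sum_{a\in\mathcal A_0}U_a\rho_aU_a^\top,\qquad\rho_a\succeq0.\tag{3}$$

Such a step preserves $\mathcal T(\sigma)$.

**Proposition 3.1** (Exact transport)**.** *If $\sigma,\sigma'\succeq0$ and $\mathcal T(\sigma)=\mathcal T(\sigma')\succ0$, then $\sigma$ can be moved exactly to $\sigma'$ in $2\lceil24\Delta\rceil$ transport steps.*

*Proof.* See Appendix A.2. □

The steps in Eq. (3) parallel the semidefinite description of quantum query algorithms (Barnum et al., 2003), with admissible matrices in the role of adversaries. The adversary method gives approximate state conversion (Lee et al., 2011), or exact conversion with bounded *expected* query cost (Belovs & Yolcu, 2023). A finite training horizon requires exactness together with a hard bound on the number of steps.

Transport plans yield two linear combinations of a network's short-horizon states. One, $F$, is built forward from the encoder, and the other, $G$, is built backward from the decoder. The labels determine $G^\top R_aF$, while the cost bounds the norms of $F$ and $G$. At minimum cost the Cauchy–Schwarz inequality is tight, which forces $R_aF=FU_a$. The network then contains a copy of the task's recurrence. The argument tolerates errors.

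**Theorem 3.2** (Width-independent stability)**.** *Let $f$ have an $n$-dimensional recurrence $U$. Suppose $L\ge96\Delta(U)+5$, and scale $f$ so that $c_L(f)\le1$. For any network $\theta$, put*

$$M=pq(L+1),\qquad\eta=\sqrt{2M\mathcal L(\theta)},\qquad\varepsilon=n\big(\eta+(c(\theta)-c_L(f))_+\big).$$

*Then $c(\theta)\ge c_L(f)-\eta$. If $\varepsilon\le1$, then for a universal constant $C$,*

$$\|f_\theta(w)-f(w)\|_F\le C\big(\varepsilon^{1/4}+|w|\,\varepsilon^{1/2}\big),\qquad\forall w\in\mathcal A^*.\tag{4}$$

*Proof.* See Appendix A.4. □

The restriction to reversible tasks is necessary for this learning rule (proof in Appendix A.6).

**Proposition 3.2** (Which tasks are learned)**.** *A task is learned at some finite horizon if and only if it is reversible. In particular, the indicator function of a language is learned if and only if a permutation automaton accepts the language.*

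## 4 MEMORIZATION AND GENERALIZATION UNDER GRADIENT FLOW

Section 3 describes the minimizers of a nonconvex problem. We now show that gradient flow can approach them.

We take orthogonal transitions $R_a\in\mathrm O(h)$ and penalize the Gram matrix $K=Z^\top Z$ of the training states:

$$\mathcal F(\theta)=\mathcal L(\theta)+\lambda\,c(\theta)+\beta\,\mathcal B(K),\qquad\mathcal B(K)=\operatorname{tr}K-\log\det K-N\ge0.\tag{5}$$

The *coverage penalty* $\mathcal B$ uses no labels. It keeps the training states linearly independent, and so requires $h\ge N$. We run the Riemannian gradient flow $\dot\theta=-\nabla\mathcal F(\theta)$ on all weights, in the Frobenius metric.

**Theorem 4.1** (Global near-optimality)**.** *Take any labels, any $\lambda,\beta>0$, and any orthogonal initialization with $K\succ0$. Write $\mathcal F_0=\mathcal F(\theta(0))$. The flow exists for all time, and*

$$\mathcal F(\theta(t))\le\inf\mathcal F+\tfrac32\beta N\qquad\text{for all }\ t\ge t_1:=\frac{4\mathcal F_0}{\beta^2}\Big(\sqrt m+3\sqrt{2\mathcal F_0/\lambda}\Big)^2.$$

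*The infimum is over orthogonal networks of all widths with $K\succ0$.*

The proof is in Appendix B.1. The penalty is the classical interior-point barrier (Nesterov & Nemirovskii, 1994), and the passage to Gram matrices follows the idea of Burer & Monteiro (2003). The new ingredient is specific to recurrence. Every feasible relative change in $K$ can be produced by a comparably small change in the shared weights, however ill-conditioned $K$ is.

**Corollary 4.1** (The threshold for gradient flow)**.** *In Theorem 4.1, suppose $c_L(f)\le1$, $0<\lambda\le1$ and $\beta=\lambda^3/(9N^2)$. The following hold for all $t\ge t_1$.*

*(a) If $f$ has an $n$-dimensional recurrence $U$, $L\ge96\Delta(U)+5$ and $4nM\lambda\le1$, then $\theta(t)$ satisfies Eq. (4) with $\varepsilon=4nM\lambda$.*

*(b) For the task and word of Theorem 3.1(b), the training loss is at most $2\lambda$, but $f(w)-f_{\theta(t)}(w)\ge1-c_L(f)-\lambda$.*

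*Proof.* See Appendix B.2. □

Above the threshold, a suitable $\lambda$ therefore gives error at most $\tau$ on all words of length at most $T$, in time polynomial in $N,n,q,\mathcal F_0,T$ and $1/\tau$.

### 4.1 The Grokking Delay

Let $\mathcal E^{(T)}(\theta)=\max_{|w|\le T}\|f_\theta(w)-f(w)\|_F$. Following Anonymous (2027), we use persistent hitting times. The time $t_{\rm mem}$ is the first after which $\mathcal E^{(L)}$ stays at most $\tau$, and $t_{\rm gen}^{(T)}$ is the first after which $\mathcal E^{(T)}$ does.

**Theorem 4.2** (Length grokking)**.** *Fix a task with recurrence $U$, a horizon $L\ge96\Delta(U)+5$ with $c_L(f)\le1$, a tolerance $\tau>0$, and a word $w_0$ with $|w_0|>L$ and $\|f(w_0)\|_F>2\tau$. Initialize the $R_a$ independently from Haar measure. Set $O=0$ and $E=\alpha E_0$, where $E_0$ is fixed with orthonormal columns. Let $\beta=\lambda^3/(9N^2)$.*

*For every sufficiently large $\alpha$, there are constants $c_1,C_1,\lambda_0>0$, independent of $h$, with the following property. With probability tending to one as $h\to\infty$, for all $0<\lambda\le\lambda_0$ and $|w_0|\le T\le c_1\lambda^{-1/2}$,*

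$$t_{\rm mem}\le C_1,\qquad c_1\lambda^{-1}\le t_{\rm gen}^{(T)}\le C_1\lambda^{-7}.$$

The proof is in Appendix B.3. At first the hidden states are nearly orthogonal, so the decoder memorizes the labels and predicts almost zero on $w_0$. Weight decay then lowers the cost until Theorem 3.2 applies. A lazy phase followed by norm minimization is a known mechanism for grokking (Lyu et al., 2024), and Xu et al. (2026) bound the grokking time in ridge regression. Here the second phase must solve a nonconvex problem in the recurrent weights.

## 5 THE OPERATOR DIAMETER OF CONCRETE TASKS

For a permutation automaton, let $D$ be the directed diameter of its state graph, maximized over components. For general $U$, define

$$\Phi(X)=\frac1{m+1}\sum_{a\in\mathcal A_0}U_a^\top XU_a.$$

Let $1-\kappa$ be the norm of $\Phi$ on $\ker\mathcal T$, equipped with the Frobenius norm.

**Theorem 5.1** (Diameter estimates)**.**

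*(i) Every orthogonal recurrence has $\kappa>0$ and $\Delta\le4\lceil\kappa^{-1}\log(2\sqrt n)\rceil$.*

*(ii) Every $n$-state permutation automaton has $D\le\Delta\le n^3$. For a finite group acting on itself by a set of generators, $\Delta$ equals the directed Cayley diameter.*

*(iii) For a fixed number $m\ge2$ of independent uniform permutations of $n$ states, $\log_mn-1\le\Delta\le C_m\log n$ with probability tending to one.*

*(iv) Let $m=1$. Suppose $U$ has at least two distinct eigenvalues $e^{2\pi i\varphi_j}$, whose frequencies $\varphi_j$ have minimum separation $\delta$ modulo one. Then $1/(2\pi\delta)\le\Delta\le1/\delta-1$.*

*Proof.* See Appendix C. □

Modular addition with every residue as a letter has $\Delta=1$. A constant horizon therefore suffices for every modulus, labeling and sufficient width. For a random permutation automaton, a logarithmic horizon is necessary and sufficient, and $N$ is then polynomial in $n$. Starting from the tree network with $O=0$, the flow learns any accept/reject labeling of such an automaton to error $\tau$ on lengths up to $T$, in time polynomial in $n$, $T$ and $1/\tau$.

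Neither classical diameter gives the right answer in general. One permutation with cycles of lengths $k$ and $k+1$ has $D=k$, but $\Delta\ge k(k+1)/(2\pi)$. One permutation with cycles of distinct prime lengths can generate a group of diameter superpolynomial in $n$, although $\Delta\le n^2$.

## 6 CONCLUSION

For non-expansive linear RNNs, minimizing the encoder and decoder norms learns exactly the reversible tasks. The required horizon is the operator diameter of the recurrence, up to universal constants and in the worst case over its tasks. With a coverage penalty, gradient flow on wide orthogonal networks has the same threshold, and from a large random initialization it memorizes before it generalizes.

Several limitations remain. The training set contains all words up to the horizon, so it can be exponentially large when $\Delta$ is large. The dynamical results concern continuous time and use the coverage penalty. For fixed $\lambda$, they give approximate correctness up to lengths of order $\lambda^{-1/2}$. We have not optimized the constant 96 or the exponent 7.

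## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A PROOFS OF THE MAIN THEORETICAL RESULTS

We use that $\Delta<\infty$, which is proved independently in Appendix C. We call a matrix *invariant* if it commutes with every $U_a$.

### A.1 Basic Properties of the Operator Diameter

**Lemma A.1.** *(i) Suppose $\Lambda\succeq0$ is invariant and $U_a^\top\Gamma U_a\preceq\Gamma+\Lambda$ for all $a$. Then $-\Delta\Lambda\preceq\Gamma-\mathcal T\Gamma\preceq\Delta\Lambda$.*

*(ii) The tuple $U^\top=\{U_a^\top\}$ has the same operator diameter as $U$. Restriction to an invariant subspace does not increase $\Delta$.*

*Proof.* (i) By continuity we may assume $\Lambda\succ0$. Then $\Lambda^{-1/2}\Gamma\Lambda^{-1/2}$ is admissible, so $g^\top\Gamma g-\Gamma\preceq\Delta\Lambda$ for all $g\in\mathbb G$. Applying this to $g^{-1}$ and conjugating by $g$ gives $\Gamma-g^\top\Gamma g\preceq\Delta\Lambda$. Now average both inequalities over $\mathbb G$.

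(ii) Both tuples generate $\mathbb G$. A matrix $\Gamma$ is admissible for $U^\top$ exactly when $-\Gamma$ is admissible for $U$. Moreover, $g\Gamma g^\top-\Gamma$ is conjugate to $g^\top(-\Gamma)g-(-\Gamma)$. This proves the first claim. For the second, extend an admissible matrix by zero. □

### A.2 Proof of Proposition 3.1

Let $S=\mathcal T\sigma$, and let $\mathcal C=\{X\succeq0:\mathcal TX=S\}$, a compact convex set. If $\Delta=0$, Lemma A.1 shows that every symmetric matrix is invariant, so $\sigma=S=\sigma'$. Otherwise put $\ell=\lceil24\Delta\rceil\ge1$.

Let $\mathcal K\subset\mathcal C$ be the set reachable from $\sigma$ in $\ell$ steps. Let $\mathcal K'\subset\mathcal C$ be the set from which $\sigma'$ is reachable in $\ell$ steps. Both sets are compact and convex, and it suffices to show that they meet.

For symmetric $\Gamma$, let $b_+$ and $b_-$ be the maximum and minimum of $\langle\Gamma,\cdot\rangle$ on $\mathcal C$. We claim that

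$$\max_{X\in\mathcal K}\langle\Gamma,X\rangle\ge\frac{b_++b_-}{2}.\tag{6}$$

Reversing a step for $U$ gives a step for $U^\top$. Hence Eq. (6), applied to $U^\top$, $\sigma'$ and $-\Gamma$, gives $\min_{X\in\mathcal K'}\langle\Gamma,X\rangle\le(b_++b_-)/2$. No hyperplane can then strictly separate $\mathcal K$ from $\mathcal K'$, so the sets meet. We prove Eq. (6) in three steps.

*Normalization.* The point $S\succ0$ is strictly feasible for the semidefinite programs defining $b_\pm$. By strong duality, there are invariant symmetric matrices $\Lambda_-\preceq\Gamma\preceq\Lambda_+$ with $\langle\Lambda_\pm,S\rangle=b_\pm$. Subtracting $\Lambda_-$ from $\Gamma$ shifts $\langle\Gamma,\cdot\rangle$ by a constant on $\mathcal C$. We may therefore assume that, for an invariant $\Lambda$,

$$b_-=0,\qquad0\preceq\Gamma\preceq\Lambda,\qquad\langle\Lambda,X\rangle=b_+\quad\text{for all }X\in\mathcal C.$$

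*Duality along the plan.* The left side of Eq. (6) is a semidefinite program in the parts $\rho_{t,a}$ used at steps $t=1,\dots,\ell$. With $\Gamma_\ell=\Gamma$, its Lagrangian is

$$\langle\Gamma_0,\sigma\rangle+\sum_{t,a}\langle U_a^\top\Gamma_tU_a-\Gamma_{t-1},\rho_{t,a}\rangle.$$

The dual therefore minimizes $\langle\Gamma_0,\sigma\rangle$ subject to

$$U_a^\top\Gamma_tU_a\preceq\Gamma_{t-1},\qquad a\in\mathcal A_0,\quad1\le t\le\ell.\tag{7}$$

Suitable large multiples of $I$ are strictly feasible, so there is no duality gap. It remains to show that every such chain has $\langle\Gamma_0,\sigma\rangle\ge b_+/2$. Taking $a=\emptyset$ in Eq. (7) gives $\Gamma_0\succeq\cdots\succeq\Gamma_\ell\succeq0$.

*Capping and averaging.* The parallel sum of $A,B\succeq0$ (Anderson & Duffin, 1969) is defined by

$$x^\top(A:B)x=\min_y\big[y^\top Ay+(x-y)^\top B(x-y)\big].$$

It is monotone in both arguments, is bounded above by each, and commutes with orthogonal conjugation. Also, $A:2A=\frac23A$.

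Set $\Xi_t=\Gamma_t:2\Lambda$. Since $\Lambda$ is invariant, the $\Xi_t$ again satisfy Eq. (7). Moreover, $0\preceq\Xi_t\preceq2\Lambda$ and $\Xi_\ell\succeq\Gamma:2\Gamma=\frac23\Gamma$. The average $\Xi=\ell^{-1}\sum_{t=1}^\ell\Xi_t$ thus satisfies

$$\tfrac23\Gamma\preceq\Xi\preceq\Gamma_0,\qquad U_a^\top\Xi U_a-\Xi\preceq\frac{\Xi_0-\Xi_\ell}{\ell}\preceq\frac{2\Lambda}{\ell}.$$

By Lemma A.1(i), $|\langle\Xi,X\rangle-\langle\Xi,S\rangle|\le2\Delta b_+/\ell$ for every $X\in\mathcal C$. Apply this to $\sigma$ and to a point $X_+\in\mathcal C$ with $\langle\Gamma,X_+\rangle=b_+$:

$$\langle\Gamma_0,\sigma\rangle\ge\langle\Xi,\sigma\rangle\ge\langle\Xi,X_+\rangle-\frac{4\Delta b_+}{\ell}\ge\Big(\frac23-\frac16\Big)b_+=\frac{b_+}2.$$

This proves Eq. (6) and the proposition. □

### A.3 From Transport Plans to Linear Probes

Let $f\ne0$ have recurrence $U$. Among the pairs $(E_\star,O_\star)$ satisfying Eq. (1), choose one of least cost $c_\star$. For invariant symmetric $\Lambda$, the pair $(e^{s\Lambda}E_\star,O_\star e^{-s\Lambda})$ also computes $f$. Differentiating its cost at $s=0$ gives

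$$\mathcal T(E_\star E_\star^\top)=\mathcal T(O_\star^\top O_\star)=:S,\qquad\operatorname{tr}S=\|E_\star\|_F^2=c_\star.$$

If $Sx=0$, then $\int\|E_\star^\top gx\|^2dg=0$, so $E_\star^\top x=0$. Likewise $O_\star x=0$. We may therefore restrict to the range of $S$, which is an invariant subspace, and assume $S\succ0$. This increases neither $n$ nor $\Delta$. Let $k=2\lceil24\Delta\rceil$, and assume $L\ge96\Delta+5$, so that $2k+1\le L$.

**Lemma A.2** (Probes)**.** *There are matrices $A_u\in\mathbb R^{p\times n}$ and $B_v\in\mathbb R^{q\times n}$, indexed by words of length at most $k$, with the following properties. For every network, the matrices*

$$F=\sum_uR_uEA_u,\qquad G=\sum_vR_v^\top O^\top B_v$$

*satisfy $\|F\|_F\le\|E\|_F$ and $\|G\|_F\le\|O\|_F$. For the network $(E_\star,U,O_\star)$, both equal $S^{1/2}$. Finally, $\sum_u\|A_u\|_F^2\le p$ and $\sum_v\|B_v\|_F^2\le q$.*

*Proof.* We use one elementary fact: if $XX^\top=X'X'^\top$, then $X'=XW$ for some $W$ with $\|W\|\le1$. One can take $W=X^+X'$, where $X^+$ is the pseudoinverse.

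By Proposition 3.1, there is a plan with parts $\rho_{t,a}$ that moves $E_\star E_\star^\top$ to $S$ in $k$ steps. Set $X_0=E_\star$, and let $X_t$ be the block row $[U_a\rho_{t,a}^{1/2}]_{a\in\mathcal A_0}$. Then $X_{t-1}X_{t-1}^\top=\sum_a\rho_{t,a}$ and $X_kX_k^\top=S$. Hence there are contractions $W_t$ and $W$ with

$$X_{t-1}W_t=[\rho_{t,a}^{1/2}]_{a\in\mathcal A_0},\qquad X_kW=S^{1/2}.$$

Now run the same procedure on an arbitrary network. Start from $E$. At step $t$, multiply on the right by $W_t$, and then multiply block $a$ on the left by $R_a$. At the end, multiply on the right by $W$. No operation increases the Frobenius norm, and the result has the stated form $F$.

For the tree network, $\|F\|_F^2=\sum_u\|A_u\|_F^2$ and $\|E\|_F^2=p$, which gives the coefficient bound. The construction of $G$ is the same, applied to $U^\top$ and $O_\star^\top$. □

### A.4 Proof of Theorem 3.2 and Theorem 3.1(a)

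If $f=0$, both results follow from $\|f_\theta(w)\|_F\le c(\theta)$. Otherwise we use the notation of Appendix A.3. For $a\in\mathcal A_0$,

$$G^\top R_aF=\sum_{u,v}B_v^\top f_\theta(uav)A_u,$$

and every word in this sum has length at most $L$. For the network $(E_\star,U,O_\star)$, the sum equals $SU_a$.

The difference between the two sums has the form $\mathbf B^\top\mathbf H\mathbf A$. Here $\mathbf A$ and $\mathbf B$ stack the coefficients, and the blocks of $\mathbf H$ are training residuals. Each residual appears at most $L+1$ times, so

$$\|\mathbf B^\top\mathbf H\mathbf A\|_*\le\|\mathbf B\|_F\|\mathbf H\|_F\|\mathbf A\|_F\le\eta.$$

The same estimate holds with $\mathbf A=I_p$ or with $\mathbf B=I_q$. Thus

$$\|G^\top R_aF-SU_a\|_*\le\eta,\qquad\|G^\top E-S^{1/2}E_\star\|_*\le\eta,\qquad\|OF-O_\star S^{1/2}\|_*\le\eta.\tag{8}$$

Expanding the square and using Lemma A.2 gives, for every $a\in\mathcal A_0$,

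$$\|R_aF-GU_a\|_F^2\le2c(\theta)-2\operatorname{tr}(U_a^\top G^\top R_aF)\le2\big(c(\theta)-c_\star+\eta\big).\tag{9}$$

In particular, $c(\theta)\ge c_\star-\eta$. Taking $\eta=0$ shows that $c_L(f)=c_\star$, so the minimum is attained with transitions $U$.

Now suppose $c_\star\le1$ and $\varepsilon\le1$, so that $c(\theta)\le2$. The right side of Eq. (9) is at most $2\varepsilon/n$. Combining the cases of a letter $a$ and the empty word gives $\|R_aF-FU_a\|_F\le2\sqrt{2\varepsilon/n}$. Since all transitions are non-expansive, telescoping yields

$$\|R_wF-FU_w\|_F\le2|w|\sqrt{2\varepsilon/n}.\tag{10}$$

We next locate the encoder. Put $\xi=S^{-1/2}E_\star$. Since $S^{-1}$ is invariant, $\|\xi\|_F^2=\langle S^{-1},S\rangle=n$. In particular, $\|(G-F)\xi\|_F\le\sqrt{2\varepsilon}$. We bound the three terms in the expansion of $\|E-G\xi\|_F^2$.

- We have $\|E\|_F\|O\|_F\ge\operatorname{tr}(G^\top F)\ge c_\star-\eta$, so $(\|E\|_F-\|O\|_F)^2\le2\varepsilon$. Hence $\|E\|_F^2\le c(\theta)+\sqrt{2\varepsilon\,c(\theta)}\le c_\star+3\sqrt\varepsilon$.
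- By Eq. (8), $\langle E,G\xi\rangle\ge c_\star-\varepsilon$.
- By Eq. (8), $\langle G\xi,F\xi\rangle\le c_\star+\varepsilon$. So $x=\|G\xi\|_F$ satisfies $x^2\le c_\star+\varepsilon+x\sqrt{2\varepsilon}$. This gives $x\le3$, and then $x^2\le c_\star+6\sqrt\varepsilon$.

Therefore $\|E-G\xi\|_F^2\le11\sqrt\varepsilon$, and so $\|E-F\xi\|_F\le5\varepsilon^{1/4}$. Finally, $f(w)=O_\star S^{1/2}U_w\xi$, which gives

$$f_\theta(w)-f(w)=OR_w(E-F\xi)+O(R_wF-FU_w)\xi+(OF-O_\star S^{1/2})U_w\xi.$$

Since $\|O\|\le2$, Eqs. (8) and (10) bound the three terms by $10\varepsilon^{1/4}$, $4|w|\sqrt{2\varepsilon}$ and $\varepsilon$. This proves Theorem 3.2.

After rescaling $f$ so that $c_\star=1$, every minimizer has $\varepsilon=0$. This proves Theorem 3.1(a). □

### A.5 Proof of Theorem 3.1(b)

Choose an admissible $\Gamma$, a word $w$ and a unit vector $e$ such that, with $o=U_we$,

$$d:=o^\top\Gamma o-e^\top\Gamma e>\max\{L,\,0.99\Delta\}.$$

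Subtracting $\mathcal T\Gamma$ changes neither admissibility nor $d$. By Lemma A.1 we may therefore assume $\|\Gamma\|\le\Delta$. The task is $f(v)=o^\top U_ve$. It satisfies $|f|\le1$ and $f(w)=1$.

We construct a cheap interpolator. For $b>\Delta$, set

$$H=\Gamma+bI,\qquad r=\Big(1+\frac1{b-\Delta}\Big)^{-1/2}.$$

Then $U_a^\top HU_a\preceq H+I\preceq r^{-2}H$, so $rH^{1/2}U_aH^{-1/2}$ is non-expansive.

A clock cancels the resulting damping during the first $L$ steps. The matrix $(r^{|i-j|})_{0\le i,j\le L}$ is positive definite, so it is the Gram matrix of unit vectors $x_0,\dots,x_L$. Because it is Toeplitz, some orthogonal $V$ has $Vx_i=x_{i+1}$ for all $i<L$. Define

$$R_a=rH^{1/2}U_aH^{-1/2}\otimes V,\qquad E=H^{1/2}e\otimes x_0,\qquad O=r^{-L}\,o^\top H^{-1/2}\otimes x_L^\top.$$

On a word $v$ of length $t\le L$, this network outputs $r^{-L}\,r^tf(v)\,r^{L-t}=f(v)$. After rescaling $E$ and $O$ to have equal norms, its cost is $\|E\|_F\|O\|_F$.

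The spectrum of $H$ lies in $[b-\Delta,b+\Delta]$. The Kantorovich inequality gives $(o^\top Ho)(o^\top H^{-1}o)\le b^2/(b^2-\Delta^2)$. Since $e^\top He=o^\top Ho-d$, we obtain

$$c_L(f)^2\le r^{-2L}(e^\top He)(o^\top H^{-1}o)\le\Big(1+\frac1{b-\Delta}\Big)^L\Big(1-\frac d{b+\Delta}\Big)\frac{b^2}{b^2-\Delta^2}.$$

As $b\to\infty$, the right side is $1-(d-L)/b+O(b^{-2})$, so $c_L(f)<1$. If $L\le\Delta/10$, take $b=3\Delta$. The right side is then at most $\exp(0.05)\cdot0.7525\cdot\frac98<0.95^2$.

Every network has $f_\theta(w)\le\|E\|_F\|O\|_F\le c(\theta)$, which completes the proof. □

### A.6 Proof of Proposition 3.2

Every network agrees up to length $L$ with an orthogonal network of the same cost. To see this, use the dilation of Egerváry (1954) on $(\mathbb R^h)^{L+1}$:

$$V_a(x_0,\dots,x_L)=\big(R_ax_0+(I-R_aR_a^\top)^{1/2}x_L,\ \ (I-R_a^\top R_a)^{1/2}x_0-R_a^\top x_L,\ \ x_1,\dots,x_{L-1}\big).$$

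Each $V_a$ is orthogonal. Place the encoder and decoder on block $0$. Block $L$ is zero before each of the first $L$ steps, so block $0$ follows the original network for those steps.

If $f$ is learned at horizon $L$, the dilation of a minimizer is again a minimizer. It therefore computes $f$, and $f$ is reversible. The converse is Theorem 3.1(a).

The claim about languages parallels a classical fact on quantum automata (Brodsky & Pippenger, 2002). Let $f$ be reversible and $\{0,1\}$-valued. The functions $f_u(v)=f(uv)$ are $\{0,1\}$-valued and lie in a finite-dimensional space, so there are finitely many of them. They are the states of an automaton for the language.

If $f_{ua}=f_{u'a}$, then $f(ua^jv)=f(u'a^jv)$ for all $j\ge1$ and all $v$. Along a sequence with $U_a^j\to I$, this gives $f_u=f_{u'}$. Each letter therefore permutes the states. Conversely, every permutation automaton defines a reversible task. □

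## B PROOFS FOR GRADIENT FLOW

### B.1 Proof of Theorem 4.1

The sublevel set $\{\mathcal F\le\mathcal F_0\}$ is a compact subset of $\{K\succ0\}$, where $\mathcal F$ is smooth. The flow therefore exists for all time. On this set, $\|E\|_F$ and $\|O\|_F$ are at most $\omega:=\sqrt{2\mathcal F_0/\lambda}$.

Since $\int_0^{t_1}\|\nabla\mathcal F\|^2dt\le\mathcal F_0$, the flow visits by time $t_1$ a point $\theta$ with

$$\|\nabla\mathcal F(\theta)\|\le\frac\beta{2(\sqrt m+3\omega)}.\tag{11}$$

Let $\theta'$ be an orthogonal network of any width with $\mathcal F(\theta')\le\mathcal F_0$. We mark its quantities with primes. Because $\mathcal F$ decreases along the flow, it suffices to show that $\mathcal F(\theta)\le\mathcal F(\theta')+\frac32\beta N$.

*A tangent direction.* Let $\Pi$ project onto the range of $Z$, and set

$$J=Z'K^{-1}Z^\top,\qquad H=\tfrac12(J^\top J-\Pi).$$

Then $JZ=Z'$ and $2Z^\top HZ=K'-K$. Let $\mu_1,\dots,\mu_N>0$ be the eigenvalues of $K^{-1}K'$, and let $s=\sum_i\mu_i$. Then $\|J\|_F^2=s$ and $\|H\|_F\le(s+N)/2$.

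Write $z_u=R_uE$, and let $P$ project onto the span of the columns of the $z_u$ with $|u|<L$. Set $D_a=R_a^\top HR_a-H$. For $|u|,|v|<L$, orthogonality of both networks gives

$$2z_u^\top D_az_v=(K'-K)_{ua,va}-(K'-K)_{u,v}=0.$$

Thus $PD_aP=0$. The skew-symmetric matrix $\Omega_a=D_aP-PD_a$ therefore satisfies $\Omega_aP=D_aP$ and $\|\Omega_a\|_F\le\|D_a\|_F\le2\|H\|_F$. Define the tangent vector

$$\delta E=HE,\qquad\delta R_a=R_a\Omega_a,\qquad\delta O=O'J-O-OH.$$

Its norm satisfies

$$\|\delta\theta\|\le2(\sqrt m+\omega)\|H\|_F+\omega\sqrt s+\omega\le(s+N)(\sqrt m+3\omega).\tag{12}$$

*The directional derivative.* If $|u|<L$ and $\delta z_u=Hz_u$, then $\delta z_{ua}=R_aD_az_u+R_aHz_u=Hz_{ua}$. By induction $\delta Z=HZ$, and hence

$$\delta K=K'-K,\qquad\delta(OZ)=O'Z'-OZ.$$

The loss is convex in $OZ$, so $\delta\mathcal L\le\mathcal L'-\mathcal L$. The empty-word block of $\delta K$ gives $\delta\|E\|_F^2=\|E'\|_F^2-\|E\|_F^2$. For the decoder,

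$$\delta\|O\|_F^2=2\langle OJ^\top,O'\rangle-\|OJ^\top\|_F^2+\|O\Pi\|_F^2-2\|O\|_F^2\le\|O'\|_F^2-\|O\|_F^2.$$

For the penalty, the inequality $\log\mu\le\mu/2$ gives

$$\delta\mathcal B=\mathcal B'-\mathcal B-\sum_i(\mu_i-1-\log\mu_i)\le\mathcal B'-\mathcal B-\frac s2+N.$$

Adding these bounds and using Eqs. (11) and (12), we obtain

$$-\frac\beta2(s+N)\le\delta\mathcal F\le\mathcal F(\theta')-\mathcal F(\theta)-\frac{\beta s}2+\beta N.$$

The terms in $s$ cancel, and the claim follows. □

### B.2 Proof of Corollary 4.1

By Appendix A.6, there is an orthogonal minimum-cost interpolator. Minimality under rescaling gives $\|E\|_F^2=c_L(f)\le1$, so its Gram matrix $K^\circ$ has trace at most $N$.

Let $\nu=\beta/\lambda\le1$. Form the direct sum of this interpolator with the tree network, scaling the tree's encoder by $\sqrt\nu$ and setting its decoder to zero. The sum has zero loss, cost $c_L(f)+\nu p/2$ and Gram matrix $K^\circ+\nu I$. Its penalty is at most $N(1+\log(1/\nu))$.

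We apply Theorem 4.1 and the inequality $3+\log x\le3\sqrt x$ for $x\ge1$. For all $t\ge t_1$,

$$\mathcal L+\lambda\big(c-c_L(f)\big)\le\beta N\Big(3+\log\frac\lambda\beta\Big)\le3N\sqrt{\beta\lambda}=\lambda^2.\tag{13}$$

In particular, $c\le c_L(f)+\lambda$ and $\mathcal L\le2\lambda$. Part (b) follows because $f_\theta(w)\le c(\theta)$.

For part (a), Theorem 3.2 gives $c-c_L(f)\ge-\eta$. Eq. (13) then implies $\eta^2/(2M)\le\lambda\eta+\lambda^2$, so $\eta\le3M\lambda$. Hence $\varepsilon\le4nM\lambda$. □

### B.3 Proof of Theorem 4.2

In this proof, $C$ denotes constants depending only on $m$, $p$, $|w_0|$ and $\|Y\|_F$. We take $\alpha\ge1$ and fix a small $\zeta>0$, chosen below.

*Initialization.* The columns of $[R_wE_0]_{|w|\le|w_0|}$ are asymptotically orthonormal in probability as $h\to\infty$. To see this, reveal them in order of length. A new column is $R_az$, where by induction $z$ is almost orthogonal to the subspace $V$ on which $R_a$ has already been revealed. Conditionally on the past, $R_a$ sends the component of $z$ orthogonal to $V$ in a uniformly random direction of $(R_aV)^\perp$. That space has dimension $h-O(1)$, so the new column is almost orthogonal to all earlier ones.

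We work on the event that the Gram matrix of these columns is within $\zeta$ of $I$ in operator norm.

*The lazy region.* Let $\mathcal U$ be the set where

$$\|R-R(0)\|_F\le\zeta,\qquad\|E-E(0)\|_F\le\zeta\alpha,\qquad\|O\|_F\le\frac{4\|Y\|_F+1}\alpha.$$

In $\mathcal U$, each state of length at most $|w_0|$ is within $C\zeta\alpha$ of its initial value. For small $\zeta$ and all $\theta,\tilde\theta\in\mathcal U$, it follows that

$$\tfrac12\alpha^2I\preceq K(\theta)\preceq4\alpha^2I,\qquad\|Z(\theta)^\top\tilde R_{w_0}\tilde E\|\le C\zeta\alpha^2.\tag{14}$$

Let $r=OZ-Y$. In $\mathcal U$, the loss has gradients

$$\nabla_O\mathcal L=rZ^\top,\qquad\|\nabla_R\mathcal L\|\le C\|r\|_F,\qquad\|\nabla_E\mathcal L\|\le C\|r\|_F/\alpha.$$

For orthogonal networks, $\operatorname{tr}K=(N/p)\|E\|_F^2$. Also, $|\delta\log\det K|\le C\|\delta Z\|_F/\alpha$ in $\mathcal U$. Since $\beta\le\lambda$, the regularizer $\lambda c+\beta\mathcal B$ has gradient of norm at most $C\lambda$ in $R$ and at most $C\lambda\alpha$ in $E$. Its gradient in $O$ is $\lambda O$. It thus contributes at most $C\lambda$ to $\|\dot r\|_F$.

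While the flow remains in $\mathcal U$, we therefore have $\frac d{dt}\frac12\|r\|_F^2\le-\frac12\alpha^2\|r\|_F^2+C\lambda\|r\|_F$. This gives

$$\|r(t)\|_F\le\|Y\|_Fe^{-\alpha^2t/2}+\frac{C\lambda}{\alpha^2},\qquad\int_0^t\|r\|_F\,ds\le\frac{2\|Y\|_F+C\lambda t}{\alpha^2}.\tag{15}$$

The decoder is given by

$$O(t)=-\int_0^te^{-\lambda(t-s)}\,r(s)Z(s)^\top ds.\tag{16}$$

For $t\le c_1/\lambda$ with $c_1\le1$, these estimates yield

$$\|O\|_F\le\frac{4\|Y\|_F+Cc_1}\alpha,\qquad\|R-R(0)\|_F+\frac{\|E-E(0)\|_F}\alpha\le C(\alpha^{-2}+c_1).$$

If $c_1$ is small and $\alpha$ is large, the flow cannot reach the boundary of $\mathcal U$ by time $c_1/\lambda$.

*The hitting times.* Eqs. (14)–(16) give $\|f_{\theta(t)}(w_0)\|_F\le C\zeta$ for all $t\le c_1/\lambda$. Choose $\zeta$ with $C\zeta\le\tau$. The error on $w_0$ then exceeds $\tau$ throughout this interval, so $t_{\rm gen}^{(T)}\ge c_1/\lambda$.

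Next choose $t_0\ge0$ with $\|Y\|_Fe^{-\alpha^2t_0/2}\le\tau/2$. For small $\lambda$ we have $t_0\le c_1/\lambda$, and

$$\mathcal F(\theta(t_0))\le\tfrac12(\tau/2+C\lambda)^2+C\lambda\alpha^2\le\tfrac12\tau^2.$$

Since $\mathcal L\le\mathcal F$ and $\mathcal F$ decreases, $t_{\rm mem}\le t_0$.

Finally, $\mathcal F_0\le C\alpha^2$, so $t_1\le C_1\lambda^{-7}$. Decrease $c_1$ and $\lambda_0$ if necessary. Corollary 4.1(a) then gives $\mathcal E^{(T)}(\theta(t))\le\tau$ for all $t\ge t_1$ and $T\le c_1\lambda^{-1/2}$. □

## C PROOF OF THEOREM 5.1

**Part (i).** If $\|\Phi X\|_F=\|X\|_F$, strict convexity of the norm forces $U_a^\top XU_a=X$ for all $a$. Hence $\kappa>0$.

Let $\Gamma$ be admissible. We may assume $\mathcal T\Gamma=0$. Admissibility gives $\Phi\Gamma\preceq\Gamma+I$ and $\Phi^*\Gamma\succeq\Gamma-I$. Both maps are positive and unital, so iteration gives

$$\Phi^t\Gamma-tI\preceq\Gamma\preceq(\Phi^*)^t\Gamma+tI.$$

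For $t=\lceil\kappa^{-1}\log(2\sqrt n)\rceil$, both $\Phi^t\Gamma$ and $(\Phi^*)^t\Gamma$ have norm at most $e^{-\kappa t}\sqrt n\,\|\Gamma\|\le\|\Gamma\|/2$. Thus $\|\Gamma\|\le2t$, and $\Delta\le4t$.

**Part (ii).** Fix a state $x_0$. The diagonal matrix with entries $\operatorname{dist}(x_0,x)$ on the component of $x_0$, and zero elsewhere, is admissible. This gives $\Delta\ge D$.

Every admissible $\Gamma$ and every word $v$ satisfy

$$Q_v:=|v|I-(U_v^\top\Gamma U_v-\Gamma)\succeq0.$$

For a group acting on itself, every $U_w$ equals some $U_v$ with $|v|\le D$. Hence $\Delta=D$.

In general, any two states in a component are joined by a word of length less than $n$. Their diagonal entries in $\Gamma$ therefore differ by less than $n$. Let $X=U_w^\top\Gamma U_w-\Gamma$, so that $|X_{xx}|<n$.

For $x\ne y$, choose a word $v$ of length less than $n(n-1)$ that moves the pair $(x,y)$ as $w$ does. The diagonal entries of $Q_v$ are at most $n^2$, and $(Q_v)_{xy}=-X_{xy}$. Positivity gives $|X_{xy}|\le n^2$, so $\|X\|\le n^3$.

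**Part (iii).** We use Bordenave & Collins (2019, Theorems 4 and 5). On the orthogonal complement of $\{I,\mathbf 1\mathbf 1^\top\}$, the norm of the map

$$X\mapsto\sum_{a\in\mathcal A}(U_aXU_a^\top+U_a^\top XU_a)$$

converges in probability to $2\sqrt{2m-1}<2m$. This complement contains $\ker\mathcal T$. For $X$ in it,

$$\|X\|_F^2-\|\Phi X\|_F^2\ge\frac{\sum_a\|U_a^\top XU_a-X\|_F^2}{(m+1)^2}\ge\frac{2m-2\sqrt{2m-1}-o(1)}{(m+1)^2}\,\|X\|_F^2.$$

So $\kappa$ is bounded below with probability tending to one, and part (i) gives the upper bound.

On the same event, every invariant diagonal matrix is scalar, so the automaton is connected. Fewer than $m^{D+1}$ words have length at most $D$. Hence $\Delta\ge D\ge\log_mn-1$.

**Part (iv).** We use the dual form of the large sieve inequality (Montgomery, 1978). For $\delta$-separated frequencies, $t\ge1$ and complex numbers $y_j$,

$$\sum_{s=0}^{t-1}\Big|\sum_je^{2\pi is\varphi_j}y_j\Big|^2\le(t-1+\delta^{-1})\sum_j|y_j|^2.$$

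Let $\Gamma$ be admissible, and put $Q=I+\Gamma-U^\top\Gamma U\succeq0$. The spectral projections $\Pi_j$ of $U$ satisfy $\Pi_jQ\Pi_j=\Pi_j$. Applying the inequality to each coordinate of the vectors $Q^{1/2}\Pi_jx$, for arbitrary $x$, gives

$$tI+\Gamma-U^{-t}\Gamma U^t=\sum_{s=0}^{t-1}U^{-s}QU^s\preceq(t-1+\delta^{-1})I.$$

So $\Gamma-g^\top\Gamma g\preceq(\delta^{-1}-1)I$ for all $g\in\mathbb G$. Replacing $g$ by $g^{-1}$ and conjugating proves the upper bound.

For the lower bound, take eigenvectors $x,y$ whose eigenvalues have ratio $e^{2\pi i\delta}$. The nonzero complex symmetric matrix $X=x\bar y^\top+\bar yx^\top$ satisfies $U^\top XU=e^{-2\pi i\delta}X$, and hence $\mathcal TX=0$.

Let $\Gamma_\phi=\operatorname{Re}(e^{i\phi}X)$ and $\mu=\max_\phi\|\Gamma_\phi\|>0$. Then $\|U^\top\Gamma_\phi U-\Gamma_\phi\|\le2\pi\delta\mu$ for every $\phi$. Lemma A.1(i) gives $\mu\le2\pi\delta\mu\Delta$, which is the lower bound. □
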